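\documentclass[a4paper,twoside]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\uad}{\mathcal{U}_\gamma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nb}[1]{\|#1\|_{\infty,1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{The Critical Pointwise-in-Time $L^1$ Control Bound for Heat Equations with Odd Explosive Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}
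\maketitle

\begin{abstract}
We consider $\partial_t y-\Delta y=f(y)+u$ in a bounded Lipschitz domain $\Omega\subset\R^n$, $n\ge2$, where $f$ is odd, nondecreasing, and convex on $[0,\infty)$. The control may act anywhere in $\Omega$, subject to $\|u(t)\|_{L^1(\Omega)}\le\gamma$. Let $\Phi$ be the fundamental solution of $-\Delta$, and let $\gamma_*$ be the supremum of those $\gamma$ for which $f(\gamma\Phi)$ is locally integrable. For $\gamma>\gamma_*$ we prove that every bounded initial state can be steered exactly to zero, in any positive time, with bounded control and state. For $\gamma<\gamma_*$ this fails, and if $\int^\infty \ds/f(s)<\infty$, then large nonnegative data blow up under every admissible control. Thus, for $f(y)=|y|^{p-1}y$, an arbitrarily small $\gamma$ prevents the blow-up of all data if $n\ge3$ and $p\ge n/(n-2)$, while no finite $\gamma$ does so for the remaining $p>1$. For $f(y)=\sinh y$ in the plane the critical bound is $4\pi$. The case $\gamma=\gamma_*$, which arises only in the plane, is left open.
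\end{abstract}

\section{Introduction}
\label{S1}

Our starting point is the problem
\[
\mathrm{(P)}\quad \inf_{u\in\uad} J(u):=\frac12\int_Q(y_u-y_d)^2\dx\dt+\frac\kappa2\int_Q u^2\dx\dt,
\]
in which $\kappa\ge0$, $0<\gamma<\infty$,
\[
\uad=\{u\in L^\infty(Q):\|u(t)\|_{L^1(\Omega)}\le\gamma\ \text{ for a.a. } t\in(0,T)\},
\]
and $y_u$ is required to be a bounded solution of
\begin{equation}
\left\{\begin{array}{l}\partial_t y-\Delta y=f(y)+u\ \text{ in } Q=\Omega\times(0,T),\\ y=0\ \text{ on }\partial\Omega\times(0,T),\quad y(0)=y_0\ \text{ in }\Omega.\end{array}\right.
\label{E1.1}
\end{equation}
Here $\Omega\subset\R^n$, $n\ge2$, is a bounded Lipschitz domain and $y_0\in L^\infty(\Omega)$.

Casas and Kunisch \cite{CK} analyzed (P) for $n\in\{2,3\}$ and $\kappa>0$, assuming that $f'$ is bounded from above. They obtained existence, optimality conditions, and stability with respect to $\gamma$; see \cite{CKM} for the numerical analysis. Under their assumption, Kato's inequality shows that an admissible control moves the state by at most $C\gamma t$ in $L^1(\Omega)$. Hence $\gamma$ limits what can be achieved.

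We ask what the constraint allows when the reaction is explosive, as for $f(y)=y^3$ or $f(y)=\sinh y$. The first issue is then whether (P) has a feasible control at all. Cancelling the reaction costs $\|f(y(t))\|_{L^1(\Omega)}$, so one expects a fixed $\gamma$ to be useless against large data, all the more so when $f$ grows fast. We show that fast growth has the opposite effect. For $f$ odd, nondecreasing, and convex on $[0,\infty)$, put
\begin{equation}
\gamma_*=\sup\Big\{\gamma\ge0:\int_{B_1}f(\gamma\Phi(x))\dx<\infty\Big\}\in[0,\infty],
\label{E1.2}
\end{equation}
where $\Phi$ is the fundamental solution of $-\Delta$. Our main result, Theorem \ref{T3.1}, is the following alternative.
\begin{itemize}
\item If $\gamma>\gamma_*$, any bounded initial state can be steered exactly to any regular target in any time $T>0$. On the way, the state can be kept arbitrarily close in $L^1(Q)$ to any prescribed function.
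\item If $\gamma<\gamma_*$, no nontrivial $y_0\ge0$ can be steered to zero in arbitrarily short time. If also $\int^\infty\ds/f(s)<\infty$, large nonnegative data blow up whatever the control.
\end{itemize}
The threshold does not depend on $\Omega$. It is $0$ for $y^3$ in dimension three, $\infty$ for $y^3$ in dimension two, and $4\pi$ for $\sinh y$ in dimension two.

The idea is to let the reaction pay for the control. Concentrating a source of mass $m>\gamma_*$ creates a peak of the state on which $f(y)$ has mass comparable to $m$. The control then has to supply only a part of the source, and the surrounding state hardly notices the substitution. The remaining part is again a bounded control, so the procedure can be repeated on finer scales.

Two difficulties have to be overcome. The first is to save a definite fraction of the mass with no upper bound on the growth of $f$. For this we concentrate the source on a flat disc and use spheroidal coordinates. The second is that the constraint must hold at every instant, including those at which peaks are created or removed. When $0<\gamma_*<\infty$, each peak needs a mass larger than $\gamma_*$. We then use one peak at a time, which visits the domain rapidly, and suspend the rest of the control while that peak is switched.

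Optimal control of explosive equations goes back to Lions \cite{Lions}; see also \cite{AQ}. For unconstrained controls supported in a subdomain, global controllability is known for slightly superlinear reactions and can fail for faster ones \cite{FZ,LB}; see \cite{LS} for recent related work. That restriction on the control differs from ours, and we claim nothing about it. The use of a nonlinearity to gain controllability is a central theme of \cite{Coron}.

The integral in \eqref{E1.2} is classical in elliptic problems with measure data \cite{BB,Vazquez,BM}. For absorption terms, Marcus and Ponce \cite{MP} studied how concentrating sources lose mass in the limit, and this was applied to optimal control in \cite{PW}. Our construction exploits the reverse effect. It is also related to the singular solutions of \cite{NS,Pacard}. The iteration follows the pattern of convex integration with concentrated building blocks \cite{MS}. We are not aware of an earlier global controllability result for explosive equations under a bound on the control that is independent of the data.

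Section \ref{S2} contains the assumptions and an a priori estimate for $\gamma<\gamma_*$. In Section \ref{S3} the main theorem is stated and reduced to an approximation theorem. The peaks are built in Section \ref{S4}, and the approximation theorem is proved in Section \ref{S5}. Section \ref{S6} gives consequences for (P) and for the uncontrolled equation.

\section{Analysis of the state equation}
\label{S2}

Throughout the paper we assume that
\begin{equation}
f:\R\to\R\ \text{ is odd, nondecreasing, and convex on }[0,\infty).
\label{E2.1}
\end{equation}
In particular, $f$ is locally Lipschitz. As usual, $W(0,T)$ is the space of $y\in L^2(0,T;H_0^1(\Omega))$ with $\partial_ty\in L^2(0,T;H^{-1}(\Omega))$. A \emph{bounded solution} of \eqref{E1.1} is a weak solution in $W(0,T)\cap L^\infty(Q)$. For bounded $y_0$ and $u$ there is at most one, and there is one if $T$ is small. It satisfies
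\begin{equation}
y(t)=e^{t\Delta}y_0+\int_0^te^{(t-s)\Delta}\big(f(y(s))+u(s)\big)\ds.
\label{E2.2}
\end{equation}
The kernel of the Dirichlet semigroup $e^{t\Delta}$ lies between $0$ and the Gaussian heat kernel $G_t$. We write $s_\pm=\max\{\pm s,0\}$, and we identify a radial function with its profile.

\begin{lemma}
If $n\ge3$, then $\gamma_*=0$ when $\int_1^\infty f(s)s^{-1-\frac n{n-2}}\ds=\infty$, and $\gamma_*=\infty$ otherwise. If $n=2$, then $\gamma_*=4\pi/\alpha$, where $\alpha=\limsup_{s\to\infty}s^{-1}\log(1+f(s))\in[0,\infty]$.
\label{L2.1}
\end{lemma}

\begin{proof}
Substitute $s=\gamma\Phi(|x|)$ in \eqref{E1.2}. This settles the case $n\ge3$. For $n=2$ we obtain a multiple of $\int_0^\infty f(s)e^{-4\pi s/\gamma}\ds$, which is finite if $4\pi/\gamma>\alpha$. Conversely, if it is finite, the monotonicity of $f$ gives $f(s)\le Ce^{4\pi s/\gamma}$, and so $\alpha\le4\pi/\gamma$.
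\end{proof}

The next estimate is a parabolic variant of the inequality of Brezis and Merle \cite{BM}. Its time $T_0$ does not depend on the initial state.

\begin{theorem}
Let $0<\gamma<\gamma'<\gamma_*$. There is $T_0>0$ such that every bounded solution with $T\le T_0$, $y_0\ge0$, and $u\in\uad$ satisfies
\[
\|f(y_-(t))\|_{L^1(\Omega)}\le\gamma'-\gamma\quad\forall t\in[0,T].
\]
\label{T2.2}
\end{theorem}

\begin{proof}
Set $\Phi_t=\int_0^tG_s\ds$. The function $\Phi_1$ is integrable, bounded away from the origin, and satisfies $\Phi_1\le\Phi_++C$. Since $\gamma'<\gamma_*$, it follows that $f(\gamma'\Phi_1)\in L^1(\R^n)$. By dominated convergence we can fix $T_0\in(0,1]$ with $\int_{\R^n}f(\gamma'\Phi_{T_0})\dx<\gamma'-\gamma$.

The function $N(t)=\|f(y_-(t))\|_{L^1(\Omega)}$ is continuous and $N(0)=0$. Suppose that $N\le\gamma'-\gamma$ on $[0,t]$. Extending functions by zero, we get from \eqref{E2.2}
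\[
y_-(t)\le\int_0^tG_{t-s}*\big(f(y_-(s))+|u(s)|\big)\ds.
\]
The source has mass at most $\gamma'$ at almost every time. Among sets of a given measure, the integral of $G_s$ is largest on the ball centered at the origin. Therefore $\int_Ey_-(t)\dx\le\gamma'\int_{E^*}\Phi_t\dx$ for every measurable $E\subset\Omega$, where $E^*$ is the centered ball with $|E^*|=|E|$. Taking $E=\{y_-(t)>k\}$ gives
\[
\int_\Omega(y_-(t)-k)_+\dx\le\int_{\R^n}(\gamma'\Phi_t-k)_+\dx\quad\forall k\ge0.
\]
By \eqref{E2.1}, on $[0,\infty)$ the function $f$ is an integral of the functions $(\cdot-k)_+$, $k\ge0$, against a nonnegative measure. Hence $N(t)\le\int_{\R^n}f(\gamma'\Phi_t)\dx<\gamma'-\gamma$. Thus $N$ never reaches $\gamma'-\gamma$.
\end{proof}

\section{The critical control bound}
\label{S3}

From now on we fix an exponent $q\ge1$ with $(n-2)q<n$. The choice $q=2$ is allowed for $n\in\{2,3\}$. Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$, and let $\varphi_1\ge0$ be its eigenfunction with $\int_\Omega\varphi_1\dx=1$.

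\begin{theorem}
Assume \eqref{E2.1} and let $0<\gamma<\infty$.
\begin{enumerate}
\item[\rm(i)] Let $\gamma>\gamma_*$. Take any $T>0$, $\varepsilon>0$, $y_0\in L^\infty(\Omega)$, $y_d\in L^q(Q)$, and $y_1\in H_0^1(\Omega)\cap L^\infty(\Omega)$ with $\Delta y_1\in L^\infty(\Omega)$. Then there is $u\in\uad$ for which \eqref{E1.1} has a bounded solution with
\[
y(T)=y_1\quad\text{and}\quad\|y-y_d\|_{L^q(Q)}\le\varepsilon.
\]
\item[\rm(ii)] Let $\gamma<\gamma_*$. There are $T_0,K_0>0$, depending only on $f$, $\gamma$, and $\Omega$, with the following properties. Let $y$ be a bounded solution on $[0,T]$ with $y_0\ge0$ and $u\in\uad$, and put $Z_0=\int_\Omega y_0\varphi_1\dx$. If $y(T)=0$, then $T\ge\min\{T_0,Z_0/K_0\}$. Moreover, if $\int^\infty\ds/f(s)<\infty$ and $Z_0\ge K_0$, then, whatever the final state,
\begin{equation}
T\le2\int_{Z_0}^\infty\frac{\ds}{f(s)}.
\label{E3.1}
\end{equation}
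\end{enumerate}
\label{T3.1}
\end{theorem}

To prove (i) we construct the state and read off the control. Put
\[
\cH y=\partial_ty-\Delta y,\qquad\cR(y)=\cH y-f(y),\qquad\nb{u}=\|u\|_{L^\infty(0,T;L^1(\Omega))},
\]
and introduce the vector space
\[
\cY=\{y\in W(0,T)\cap L^\infty(Q):\cH y\in L^\infty(Q)\cap C([0,T];L^1(\Omega))\}.
\]
Each $y\in\cY$ is the bounded solution for the control $\cR(y)$, which belongs to $L^\infty(Q)\cap C([0,T];L^1(\Omega))$. By interior regularity \cite{LSU}, $y$ and $\nabla y$ are continuous in $Q$.

Let $\cY_c$ consist of the elements of $\cY$ with compact support in $Q$. Let $\cY_0$ consist of those for which $\cR(y)$ vanishes at $t=0$ and at $t=T$. Then $\cY_0+\cY_c\subset\cY_0$. For $y\in\cY_0$, the control $\cR(y)$ is a limit of functions of $C_c^\infty(Q)$ in the norm $\nb{\cdot}$.

\begin{theorem}
Let $\gamma>\gamma_*$, $y\in\cY_0$, and $\varepsilon>0$. There is $w\in\cY_c$ such that $\nb{\cR(y+w)}\le\gamma$ and $\sup_t\|w(t)\|_{L^q(\Omega)}\le\varepsilon$.
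\label{T3.2}
\end{theorem}

This theorem is proved in Section \ref{S5}.

\begin{proof}[Proof of Theorem \ref{T3.1}]
(i) Let $y^0$ be the uncontrolled solution starting from $y_0$, which is bounded on some interval $[0,t_0]$ with $0<t_0<T/2$. Set
\[
g=\Delta y_1+f(y_1),\qquad y^1(t)=y_1-\int_0^{T-t}e^{s\Delta}g\ds.
\]
Then $\cH y^1=2e^{(T-t)\Delta}g-g-\Delta y_1$. Hence $y^1\in\cY$, $y^1(T)=y_1$, and $\cR(y^1)(T)=0$.

Take smooth functions $\chi_0(t)$ and $\chi_1(t)$, supported in $[0,t_0)$ and $(T/2,T]$, and equal to $1$ near $0$ and near $T$, respectively. For every $\psi\in C_c^\infty(Q)$, the function $\chi_0y^0+\chi_1y^1+\psi$ belongs to $\cY_0$ and joins $y_0$ to $y_1$. For a suitable $\psi$ it is within $\varepsilon/2$ of $y_d$ in $L^q(Q)$. Now apply Theorem \ref{T3.2}, which does not change the initial and final states.

(ii) Fix $\gamma'\in(\gamma,\gamma_*)$ and take $T_0$ from Theorem \ref{T2.2}. Set $Z(t)=\int_\Omega y(t)\varphi_1\dx$. Since $f(y)=f(y_+)-f(y_-)$, Jensen's inequality gives, as in Kaplan's argument \cite{Kaplan},
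\begin{equation}
Z'\ge-\lambda_1Z+f(Z_+)-\gamma'\|\varphi_1\|_{L^\infty(\Omega)}\quad\text{a.e. in }(0,\min\{T,T_0\}).
\label{E3.2}
\end{equation}
If $T\le T_0$ and $Z(T)=0$, dropping the term $f(Z_+)$ yields $Z_0\le\gamma'\|\varphi_1\|_{L^\infty(\Omega)}e^{\lambda_1T_0}T$. This is the first assertion.

If $\int^\infty\ds/f(s)<\infty$, then $f(s)/s\to\infty$ by convexity. Enlarge $K_0$ so that the right-hand side of \eqref{E3.2} is at least $f(Z)/2$ for $Z\ge K_0$, and so that $2\int_{K_0}^\infty\ds/f(s)<T_0$. For $Z_0\ge K_0$, integration gives $\min\{T,T_0\}\le2\int_{Z_0}^\infty\ds/f(s)<T_0$. This proves \eqref{E3.1}.
\end{proof}

We say that the bound $\gamma$ \emph{prevents blow-up} if for every $y_0\in L^\infty(\Omega)$ and every $T>0$ some $u\in\uad$ produces a bounded solution on $[0,T]$. Theorem \ref{T3.1} and Lemma \ref{L2.1} give the following.

\begin{corollary}
For $f(y)=|y|^{p-1}y$ with $p>1$, a bound $\gamma>0$ prevents blow-up if and only if $n\ge3$ and $p\ge n/(n-2)$. For $f(y)=\sinh y$ and $n\ge3$, every $\gamma>0$ prevents blow-up. For $f(y)=\sinh y$ and $n=2$, every $\gamma>4\pi$ does and no $\gamma<4\pi$ does.
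\label{C3.3}
\end{corollary}

\begin{remark}
The sign of $f$ on the negative axis matters. For $|y|^p$ or $e^y$, Jensen's inequality gives \eqref{E3.2} with $\gamma'=\gamma$ for all times, so no bound prevents blow-up. We also stress that Theorem \ref{T3.1}(i) gives no estimate of $u$ in $L^2(Q)$ or $L^\infty(Q)$, and that the case $\gamma=\gamma_*$ is not decided.
\end{remark}

\section{Construction of amplifying peaks}
\label{S4}

In this section $C_n$ denotes constants that depend only on $n$. Let
\[
D_R=\{R/2<|x|<R\},\qquad\nu_R=|D_R|^{-1}\one_{D_R},\qquad U_R=\Phi-\Phi*\nu_R.
\]
Then $-\Delta U_R=\delta_0-\nu_R$. By Newton's theorem, $U_R$ is radial and nonincreasing, vanishes outside $B_R$, and differs from $\Phi$ by a constant in $B_{R/2}$. From $U_R(x)=R^{2-n}U_1(x/R)$ we get
\begin{equation}
\|U_R\|_{L^1}+R\|\nabla U_R\|_{L^1}\le C_nR^2,\qquad\|U_R\|_{L^q}^q=R^{n-(n-2)q}\|U_1\|_{L^q}^q<\infty.
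\label{E4.1}
\end{equation}
Given $\beta\in(0,1/n)$ and $M\ge1$, we consider masses $m$ such that
\begin{equation}
\gamma_*<(1-n\beta)m\quad\text{and}\quad m\le MR^{n-2}.
\label{E4.2}
\end{equation}
The first lemma replaces the pole of $mU_R$ by a bounded peak in which the reaction supplies the fraction $\beta$ of the source.

\begin{lemma}
Let $\beta\in(0,1/n)$, $M\ge1$, $\eta>0$, and $A\ge(1+U_1(1/2))M$. There is $R_0>0$ such that the following holds for all $R\le R_0$ and all $m$ satisfying \eqref{E4.2}. With $K=\{mU_R>2A\}$, there are $\Psi\in W^{2,\infty}(\R^n)$ and functions $0\le g\le\sigma$ on $K$ such that
\begin{align}
&\Psi=mU_R\ \text{ outside }K,\qquad0\le\Psi\le C_nmU_R,\label{E4.3}\\
&\int_K\sigma\dx=m,\qquad\int_Kg\dx\ge\beta m,\label{E4.4}\\
&\|\Delta\Psi+\sigma\|_{L^1(K)}+\|f(\Psi)-g\|_{L^1(K)}\le\eta m.\label{E4.5}
\end{align}
\label{L4.1}
\end{lemma}

\begin{proof}
Since $mU_R(R/2)\le A$, the set $K$ is a ball $B_\rho$ with $\rho<R/2$. In this ball $mU_R=2A+m(\Phi-\Phi(\rho))$. We have
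\begin{equation}
|K|\le C_nmR^2,\qquad m\rho^{2-n}\le C_nA.
\label{E4.6}
\end{equation}
The first bound follows from \eqref{E4.1} and Chebyshev's inequality. The second follows from $m\le M\le A$ if $n=2$, and from $m\Phi(\rho)\le2A+C_nmR^{2-n}$ if $n\ge3$.

\emph{Step I - Spheroidal coordinates.} For $r>0$, write $x=(x',x_n)$ as
\[
x'=\sqrt{r^2+\tau^2}\,\omega',\qquad x_n=\tau\omega_n,\qquad\tau\ge0,\quad\omega\in\mathbb{S}^{n-1}.
\]
The function $\tau(x)$ is continuous. It vanishes exactly on the disc $\{x_n=0,\ |x'|\le r\}$, is smooth elsewhere, and satisfies $\tau\le|x|\le\sqrt{r^2+\tau^2}$. Put
\[
k=\frac{\tau^2+r^2\omega_n^2}{\tau^2+r^2},\qquad S(\tau)=|\mathbb{S}^{n-1}|\,(r^2+\tau^2)^{\frac{n-1}2}.
\]
The $\tau$-lines are orthogonal to the level sets of $\tau$, and $|\partial_\tau x|^2=k$. With $\mathrm{d}\omega$ the uniform probability measure on the sphere, it follows that, off the disc,
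\begin{equation}
\mathrm{d}x=kS\,\mathrm{d}\tau\,\mathrm{d}\omega,\qquad|\nabla\tau|^2=\frac1k,\qquad\Delta[v(\tau)]=\frac{(Sv')'}{kS}.
\label{E4.7}
\end{equation}
The flux of $-\nabla[v(\tau)]$ through a level set of $\tau$ is $-Sv'$. We shall use that $k\le1$ and $\int k\,\mathrm{d}\omega\ge1/n$.

\emph{Step II - Choice of the disc.} Let $\delta\in(0,1/5]$. It will be fixed in Step IV, depending only on $n$ and $\eta$. For $0<r\le\delta\rho$, solve on $[0,\infty)$
\[
v'=-\frac{\mu_+}S,\qquad\mu'=Sf(v)\one_{(0,\rho/4)},\qquad v(\rho)=2A,\quad\mu(\rho)=m.
\]
For $\tau\le\rho$ we have $v\ge2A$ and $\mu\le m$. Consequently
\begin{equation}
2A\le v(\tau)\le2A+m\int_\tau^\rho\frac{\ds}{S(s)}\le2A+C_nm\int_{\tau+r}^{2\rho}s^{1-n}\ds.
\label{E4.8}
\end{equation}
Thus the solution exists down to $\tau=0$, and $\mu(0)$ depends continuously on $r$. We claim that $\mu(0)=m_1:=(1-n\beta)m$ for some $r$.

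For $r=\delta\rho$, \eqref{E4.6} and \eqref{E4.8} give $v\le C_{n,\delta}A$. Hence
\[
m-\mu(0)\le C_nf(C_{n,\delta}A)\,mR^2<n\beta m
\]
if $R_0$ is small. If the claim were false, we would have $\mu(0)>m_1$, and so $\mu>m_1$, for all $r\in(0,\delta\rho]$. Then $v(\tau)\ge m_1\int_\tau^\rho S^{-1}\ds$ and $\int_0^{\rho/4}Sf(v)\,\mathrm{d}\tau\le m$. Letting $r\to0$, Fatou's lemma would yield
\[
\int_{B_{\rho/4}}f\big(m_1(\Phi-\Phi(\rho))\big)\dx\le m.
\]
This is impossible: for $m_2\in(\gamma_*,m_1)$, the integrand dominates $f(m_2\Phi)$ near the origin. We fix $r$ with $\mu(0)=m_1$, and note that then $\mu>0$.

\emph{Step III - The gain.} Let $V(x)=v(\tau(x))$ and $E=\{\tau\le\rho/4\}\subset B_{\rho/3}$. By \eqref{E4.7}, off the disc,
\[
-\Delta V=k^{-1}f(V)\one_E\ge f(V)\one_E.
\]
On the disc the continuous function $V$ takes its maximum, so it satisfies the super-mean-value inequality there as well. Hence $V$ is superharmonic in $\R^n$. The measure $\sigma_0=-\Delta V$ is supported in $E$ and dominates $g_0=f(V)\one_E$. Its total mass equals the outer flux $m$. Moreover,
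\[
\int g_0\dx\ge\frac1n\int_0^{\rho/4}Sf(v)\,\mathrm{d}\tau=\frac{m-m_1}n=\beta m.
\]
Finally, \eqref{E4.6}, \eqref{E4.8}, and $\tau+r\ge|x|$ imply $2A\le V\le C_nmU_R$ in $K$.

\emph{Step IV - Gluing and smoothing.} For $\rho/2\le|x|\le\rho$ we have $V-mU_R=m\rho^{2-n}H_{r/\rho}(x/\rho)$, where
\[
|\mathbb{S}^{n-1}|\,H_a(\xi)=\int_{\tau_a(\xi)}^1(a^2+s^2)^{\frac{1-n}2}\ds-\int_{|\xi|}^1s^{1-n}\ds
\]
and $\tau_a$ is the coordinate associated with the disc of radius $a$. The function $H_a$ is harmonic for $|\xi|>a$. As $a\to0$ it tends to zero locally uniformly in $\R^n\setminus\{0\}$, and so do its derivatives.

Fix $\chi_1\in C_c^\infty(B_1)$ with $0\le\chi_1\le1$ and $\chi_1=1$ in $B_{1/2}$, and set $\chi=\chi_1(\cdot/\rho)$. By scaling, we can choose $\delta=\delta(n,\eta)$ so that
\[
\|\Delta[\chi(V-mU_R)]\|_{L^1(B_\rho\setminus B_{\rho/2})}\le\eta m/2.
\]
For a radial mollifier $j_\epsilon$ of radius $\epsilon<\rho/12$, define
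\[
\Psi=\chi\,(V*j_\epsilon)+(1-\chi)mU_R,\qquad\sigma=\sigma_0*j_\epsilon,\qquad g=g_0*j_\epsilon.
\]
We have $V*j_\epsilon\le V$, with equality outside $B_{5\rho/12}$. Thus \eqref{E4.3} and \eqref{E4.4} hold for small $\epsilon$, and the first term of \eqref{E4.5} is at most $\eta m/2$.

As $\epsilon\to0$, the second term tends to $\int_{K\setminus E}f(\chi V+(1-\chi)mU_R)\dx$. In $K\setminus E$ we have $|x|\ge\rho/4$, and hence $mU_R\le C_nA$. The limit is therefore at most $f(C_nA)|K|$. By \eqref{E4.6}, this is less than $\eta m/2$ if $R_0$ is small.
\end{proof}

We now insert such a peak into a given trajectory.

\begin{lemma}
Let $\beta\in(0,1/n)$, $M\ge1$, and $\eta\in(0,1)$. There is $R_0>0$ with the following property. Let $R\le R_0$, let $m$ satisfy \eqref{E4.2}, and let $\overline{B_R(x_0)}\subset\Omega$. Let $\varsigma\in\{-1,1\}$ and $\theta\in C_c^\infty(0,T)$ with $0\le\theta\le1$. Suppose that $Y\in\cY$ satisfies
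\begin{equation}
|Y|+R|\nabla Y|+R^2|\cH Y|\le M\quad\text{in }B_R(x_0)\times\supp\theta.
\label{E4.9}
\end{equation}
Then there is $w\in\cY_c$ with $|w(x,t)|\le C_n\theta(t)\,mU_R(x-x_0)$ such that
\begin{equation}
\cR(Y+w)=\cR(Y)-\varsigma\theta m\,\nu_R(\cdot-x_0)+e,
\label{E4.10}
\end{equation}
where $e(t)=0$ if $\theta(t)=0$, and for all $t$
\begin{align}
&\|e(t)\|_{L^1(\Omega)}\le\big(\theta(t)-\beta\one_{\{\theta=1\}}(t)+\eta+C_nR^2|\theta'(t)|\big)m,\label{E4.11}\\
&\|f(Y+w)(t)-f(Y)(t)\|_{L^1(\Omega)}\le2m.\label{E4.12}
\end{align}
\label{L4.2}
\end{lemma}

\begin{proof}
We may take $x_0=0$ and, since $f$ is odd, $\varsigma=1$. Let $A$ be as in Lemma \ref{L4.1}. Fix a smooth concave $h:[0,\infty)\to[0,1]$ with $h(s)=s$ near $0$ and $h(s)=1$ for $s\ge2$. Put $\zeta=h(mU_R/A)$. Then $\zeta\in W^{2,\infty}(\R^n)$ and $\zeta=1$ in $K$.

By concavity, $\Delta\zeta\le m\nu_R/A$. Since $\Delta\zeta$ has zero integral, $\|\Delta\zeta\|_{L^1}\le2m/A$. Also $\zeta\le mU_R/A$ and $|\nabla\zeta|\le m|\nabla U_R|/A$. With \eqref{E4.1} and \eqref{E4.9} this gives, for $t\in\supp\theta$,
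\[
\|\cH(\zeta Y)(t)\|_{L^1}=\|\zeta\cH Y-2\nabla\zeta\cdot\nabla Y-Y\Delta\zeta\|_{L^1}\le C_nMm/A.
\]
Fix $A=A(n,M,\eta)$ so large that the last quantity is at most $\eta m/4$. Take $\Psi$, $\sigma$, $g$ from Lemma \ref{L4.1}, with $\eta/4$ in place of $\eta$, and define
\[
w=\theta(t)\,(\Psi-\zeta Y).
\]
Then $w\in\cY_c$, and $|\Psi-\zeta Y|\le C_nmU_R$ for $t\in\supp\theta$. Outside $K$ we have $-\Delta\Psi=-m\nu_R$. Hence \eqref{E4.10} holds with
\begin{align*}
e={}&\theta'(\Psi-\zeta Y)-\theta\cH(\zeta Y)+\one_{\Omega\setminus K}\big[f(Y)-f(Y+w)\big]\\
&+\one_K\big[-\theta\Delta\Psi-f(Y+w)+f(Y)\big].
\end{align*}
This vanishes where $\theta=0$, because there $\theta'=0$ as well.

The $L^1$ norm of the first term is at most $C_nmR^2|\theta'|$, and that of the second is at most $\eta m/4$. Outside $K$ we have $|w|\le3A$. Thus the third term is bounded by $C\|w(t)\|_{L^1}\le CmR^2$, with $C$ depending only on $n$, $f$, and $A$. We decrease $R_0$ so that this and $2f(M)|K|$ are both at most $\eta m/4$; see \eqref{E4.6}.

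It remains to estimate the last term. In $K$ we have $Y+w=(1-\theta)Y+\theta\Psi$, so \eqref{E2.1} yields
\begin{equation}
-f(M)\le f(Y+w)\le f(M)+\theta f(\Psi)\le f(M)+\theta\sigma+|f(\Psi)-g|.
\label{E4.13}
\end{equation}
Therefore $|\theta\sigma-f(Y+w)|\le\theta\sigma+f(M)+|f(\Psi)-g|$. By \eqref{E4.4} and \eqref{E4.5}, the last term has norm at most $\theta m+\eta m/2$. If $\theta(t)=1$, then $Y+w=\Psi$ in $K$, and the bound improves to
\[
\int_K(\sigma-g)\dx+\eta m/2\le(1-\beta)m+\eta m/2.
\]
This proves \eqref{E4.11}. Inequality \eqref{E4.12} follows from \eqref{E4.13} and the estimate of the third term.
\end{proof}

\section{Proof of the approximation theorem}
\label{S5}

If $\gamma_*=0$, peaks of arbitrarily small mass are available, and many of them can be used at once.

\begin{lemma}
Let $\gamma_*=0$. There is $c_0\in(0,1)$, depending only on $n$, such that for all $y\in\cY_0$ and $\varepsilon>0$ some $w\in\cY_c$ satisfies $\sup_t\|w(t)\|_{L^q(\Omega)}\le\varepsilon$ and
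\[
\nb{\cR(y+w)}\le(1-c_0)\nb{\cR(y)},\qquad\nb{f(y+w)-f(y)}\le4\nb{\cR(y)}.
\]
\label{L5.1}
\end{lemma}

\begin{proof}
Put $u=\cR(y)$ and $\Lambda=\nb u$. We may assume $\Lambda>0$. Let $\beta=1/(2n)$, and let $\eta\in(0,1/2)$ be small, depending only on $n$. Take $\tilde u\in C_c^\infty(Q)$ with $\nb{u-\tilde u}\le\eta\Lambda$. Choose levels $h_j=2^jh_0$, $0\le j\le N$, with $0<2h_0|\Omega|\le\eta\Lambda$ and $2h_N\ge\|\tilde u\|_{L^\infty(Q)}$. Fix $\vartheta\in C_c^\infty(1,8)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[2,4]$.

Divide $\R^n$ into cubes $P$ of side $6R$, and let $a_P(t)$ be the value of $\tilde u(t)$ at the center of $P$. For small $R$, the cubes with $a_P\not\equiv0$ lie in a fixed compact subset of $\Omega$, and $u_R=\sum_Pa_P\one_P$ satisfies $\nb{u-u_R}\le2\eta\Lambda$.

In each of these cubes choose three disjoint balls of radius $R$, numbered $0,1,2$. For every $j$ and every $\varsigma=\pm1$, apply Lemma \ref{L4.2} to $Y=y$ in the ball with number $j$ mod $3$, taking
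\[
m=m_j=h_j|D_R|,\qquad\theta(t)=\vartheta(\varsigma a_P(t)/h_j).
\]
For all small $R$, conditions \eqref{E4.2} and \eqref{E4.9} hold with one constant $M$, and $C_nR^2|\theta'|\le\eta$. Let $w$ be the sum of the resulting functions.

Fix $t$ and call a peak active if its $\theta(t)$ is positive. This requires $h_j<\varsigma a_P(t)<8h_j$. Hence each ball contains at most one active peak, and the changes of $\cR$ in \eqref{E4.10} add up. The masses of the active peaks in $P$ sum to at most $|a_P(t)||P|$.

An active peak subtracts $\varsigma\theta h_j$ from $u_R(t)$ on an annulus. Since $h_j<\varsigma a_P(t)$, this lowers the $L^1$ norm by exactly $\theta m_j$. By \eqref{E4.11}, the net change due to this peak is at most $(2\eta-\beta\one_{\{\theta=1\}})m_j$.

If $|a_P(t)|\ge2h_0$, then $|a_P(t)|/h_j\in[2,4]$ for some $j$. The corresponding peak has $\theta(t)=1$ and $m_j\ge c|a_P(t)||P|$, where $c=|D_1|/(4\cdot6^n)$. Summing over the cubes, we obtain
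\begin{align*}
\|\cR(y+w)(t)\|_{L^1(\Omega)}&\le2\eta\Lambda+(1+2\eta-\beta c)\|u_R(t)\|_{L^1(\Omega)}+2h_0|\Omega|\\
&\le\big[3\eta+(1+2\eta-\beta c)(1+2\eta)\big]\Lambda.
\end{align*}
For small $\eta$ this is at most $(1-c_0)\Lambda$ with $c_0=\beta c/2$.

From \eqref{E4.12} we get $\nb{f(y+w)-f(y)}\le2\nb{u_R}\le4\Lambda$. Finally, there are $O(R^{-n})$ active peaks, each of mass $O(R^n)$. So \eqref{E4.1} gives $\sup_t\|w(t)\|_{L^q(\Omega)}=O(R^2)$.
\end{proof}

By Lemma \ref{L2.1}, a finite positive $\gamma_*$ occurs only for $n=2$. In that dimension \eqref{E4.2} allows a fixed mass in arbitrarily small balls.

\begin{lemma}
Let $n=2$ and $\gamma>\gamma_*$. There is $b>0$, depending only on $\gamma$ and $\gamma_*$, such that for all $y\in\cY_0$ and $\varepsilon>0$ some $w\in\cY_c$ satisfies $\sup_t\|w(t)\|_{L^q(\Omega)}\le\varepsilon$ and
\[
\nb{\cR(y+w)}\le\max\{\gamma,\ \nb{\cR(y)}-b\}.
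\]
\label{L5.2}
\end{lemma}

\begin{proof}
Fix $m\in(\gamma_*,\gamma)$ and $\beta\in(0,1/2)$ with $(1-2\beta)m>\gamma_*$, and set $b=\beta m/2$. Put $u=\cR(y)$ and $\Lambda=\nb u$. We may assume $\Lambda>\gamma$. Choose $\eta\in(0,1/2)$ so small that
\begin{equation}
\begin{aligned}
&m+2\eta(1+m)\le\gamma,\\
&(1+2\eta)\big(\Lambda-(1-\eta)m\big)+(1-\beta)m+2\eta(1+m)\le\Lambda-b.
\end{aligned}
\label{E5.1}
\end{equation}
Take $\tilde u\in C_c^\infty(Q)$ with $\nb{\tilde u}\le\Lambda$ and $\nb{u-\tilde u}\le\eta$. Set $\lambda=(1-\eta)m/\Lambda\in(0,1)$. Below, $\ell\to0$ through values for which $T/\ell^2$ is an integer, and the constants $C$ do not depend on $\ell$.

\emph{Step I - Replacing $\lambda\tilde u$ by pulses.} Divide $(0,T)$ into consecutive intervals $I_k$ of length $\ell^2$. Divide the plane into squares $P$ of side $\ell$ with centers $x_P$. Put
\[
a_{P,k}=\lambda\int_{I_k}\int_P\tilde u\dx\dt,
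\]
and keep only the pairs with $a_{P,k}\ne0$. For small $\ell$, the corresponding sets $P\times I_k$ lie in a fixed compact subset of $Q$. For each $k$ there are at most $|\Omega|\ell^{-2}$ of them, and
\[
|a_{P,k}|\le C\ell^4,\qquad\sum_P|a_{P,k}|\le(1-\eta)m\ell^2.
\]
Let $d=\eta\ell^4/(4|\Omega|)$. We can choose intervals $J_{P,k}$ of length $|a_{P,k}|/m$ whose closed $d$-neighborhoods are pairwise disjoint and contained in $I_k$. Let $\theta_{P,k}$ be the mollification of $\one_{J_{P,k}}$ with radius $d$. These functions have disjoint supports and satisfy
\[
m\int\theta_{P,k}\dt=|a_{P,k}|,\qquad|\theta_{P,k}'|\le C\ell^{-4}.
\]
Set $R=c\ell^2$, with $c>0$ independent of $\ell$ and so small that $C_nR^2|\theta'_{P,k}|\le\eta$ in \eqref{E4.11}.

A time at which some $\theta_{P,k}$ lies strictly between $0$ and $1$ is within distance $d$ of an endpoint of $J_{P,k}$. In each $I_k$, these times are covered by finitely many intervals of total length at most $\eta\ell^2$. Since $(1-\eta)(1+2\eta)>1$, there is a continuous $\chi:[0,T]\to[0,1+2\eta]$ that vanishes at all these times and has mean value $1$ on each $I_k$. Define
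\[
\Pi=\sum_{P,k}\sign(a_{P,k})\,\theta_{P,k}\,m\,\nu_R(\cdot-x_P),\qquad F=\Pi+(1-\lambda)\chi\tilde u-\tilde u,
\]
and let $z(t)=\int_0^tG_{t-s}*F(s)\ds$.

\emph{Step II - The function $z$ is small in $W^{1,1}$.} We have $\nb F\le C$. The function $\Pi-\lambda\tilde u$ has zero integral on each $P\times I_k$, and $\chi-1$ has zero integral on each $I_k$. Consequently
\[
\Big|\int_0^t\int_\Omega F\psi\dx\ds\Big|\le C\ell\,\|\psi\|_{C^1(\R^2\times[0,t])}\quad\forall t\in[0,T].
\]
Given $\epsilon>0$, the part of the integral defining $z(t)$ with $t-s\le\epsilon$ has $W^{1,1}$ norm at most $C\sqrt\epsilon$. By the last inequality, the other part and its gradient are bounded pointwise by $C_\epsilon\ell$. Hence
\begin{equation}
\sup_t\|z(t)\|_{W^{1,1}(\Omega)}\to0\quad\text{as }\ell\to0.
\label{E5.2}
\end{equation}

\emph{Step III - Uniform bounds.} We claim that
\begin{equation}
|z|+R|\nabla z|+R^2|F|\le C.
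\label{E5.3}
\end{equation}
The bound for $F$ is clear. Since $F-\Pi$ is uniformly bounded, to bound $z(x,t)$ it suffices to estimate the contribution of $\Pi$. Let $t\in\overline{I_{k_0}}$. Only pulses with $k\le k_0$ matter, and we split them into three groups.
\begin{itemize}
\item Pulses with $k\ge k_0-1$ and $\dist(x,P)\le\ell$. Their number is bounded, and each contributes at most $|a_{P,k}|\|\nu_R\|_{L^\infty}\le C$.
\item The other pulses with $k\ge k_0-1$. There are at most $C\ell^{-2}$ of them. Since $G_s(\xi)\le C|\xi|^{-2}$, each contributes at most $C\ell^2$.
\item Pulses with $k\le k_0-2$. Here $t_k=\dist(t,I_k)\ge\ell^2$, and $t_k\le t-s\le2t_k$ for $s\in I_k$. For each of these at most $T\ell^{-2}$ values of $k$, the contribution is bounded by
\[
C\ell^4\sum_Pt_k^{-1}e^{-\dist(x,P)^2/(8t_k)}\le C\ell^2.
\]
\end{itemize}
Thus $|z|\le C$. Extend $z$ and $F$ by zero for $t<0$. Duhamel's formula on $[t-R^2,t]$ gives $|\nabla z|\le C(R^{-1}\|z\|_{L^\infty}+R\|F\|_{L^\infty})$, and \eqref{E5.3} follows.

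\emph{Step IV - Amplification of the pulses.} Fix $\omega\in C_c^\infty(Q)$, independent of $\ell$, equal to $1$ on $\supp F$. Put $Y=y+\omega z$. By \eqref{E5.2}, \eqref{E5.3}, and the local Lipschitz continuity of $f$,
\[
\cR(Y)=\Pi+(1-\lambda)\chi\tilde u+(u-\tilde u)+e_0,\qquad\nb{e_0}\le\eta
\]
for small $\ell$. Moreover, \eqref{E4.2} and \eqref{E4.9} hold for all pulses with one constant $M$ independent of $\ell$. For small $\ell$ we can therefore apply Lemma \ref{L4.2} to $Y$ and to each pulse, with $x_0=x_P$, $\varsigma=\sign(a_{P,k})$, and $\theta=\theta_{P,k}$.

Let $w$ be the sum of $\omega z$ and the resulting functions. These functions have disjoint supports in time, so together they cancel $\Pi$. With $\theta=\sum_{P,k}\theta_{P,k}$ we get
\[
\|\cR(y+w)(t)\|_{L^1(\Omega)}\le(1-\lambda)\Lambda\chi(t)+\big(\theta(t)-\beta\one_{\{\theta=1\}}(t)\big)m+2\eta(1+m).
\]
If $0<\theta(t)<1$, then $\chi(t)=0$, and the first line of \eqref{E5.1} bounds this by $\gamma$. Otherwise the second line bounds it by $\Lambda-b$. Finally, $\sup_t\|w(t)\|_{L^q(\Omega)}\to0$ by \eqref{E4.1}, \eqref{E5.2}, and \eqref{E5.3}.
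\end{proof}

\begin{proof}[Proof of Theorem \ref{T3.2}]
Apply Lemma \ref{L5.1} repeatedly if $\gamma_*=0$, and Lemma \ref{L5.2} otherwise, with tolerance $2^{-k}\varepsilon$ at the $k$-th step. This is possible because $\cY_0+\cY_c\subset\cY_0$. After finitely many steps the norm of the control is at most $\gamma$. Let $w$ be the sum of the corrections.
\end{proof}

\section{The limits $\kappa\to0$ and $\gamma\to0$}
\label{S6}

We return to (P). Above the threshold, the constraint has no effect on the attainable tracking accuracy.

\begin{corollary}
Assume \eqref{E2.1}, $n\in\{2,3\}$, and $\gamma>\gamma_*$. For all $T>0$, $y_0\in L^\infty(\Omega)$, and $y_d\in L^2(Q)$, problem {\rm(P)} is feasible, and its infimum tends to zero as $\kappa\to0$. For $\kappa=0$ the infimum is zero, and it is attained only if $y_d$ is itself an admissible state.
\label{C6.1}
\end{corollary}

\begin{proof}
Theorem \ref{T3.1}(i) with $q=2$ gives, for each $\varepsilon>0$, a feasible control $u$ independent of $\kappa$ with $J(u)\le\frac12\varepsilon^2+\frac\kappa2\|u\|_{L^2(Q)}^2$.
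\end{proof}

When $\gamma_*=0$, the iteration can be continued indefinitely. The control then disappears, at the price of giving up the boundedness of the state.

\begin{theorem}
Assume \eqref{E2.1} and $\gamma_*=0$, and let $T$, $y_0$, $y_1$ be as in Theorem \ref{T3.1}(i). There is $y\in C([0,T];L^1(\Omega))$ with $f(y)\in C([0,T];L^1(\Omega))$ that satisfies \eqref{E2.2} with $u=0$ and has $y(T)=y_1$. For $f(y)=|y|^{p-1}y$, with $n\ge3$ and $p\ge n/(n-2)$, this solution belongs to $C([0,T];L^p(\Omega))$.
\label{T6.2}
\end{theorem}

\begin{proof}
Start from an element of $\cY_0$ joining $y_0$ to $y_1$, as in the proof of Theorem \ref{T3.1}. Apply Lemma \ref{L5.1} infinitely often, with tolerances $2^{-k}$. This produces a sequence $y^{(k)}$ for which $\nb{\cR(y^{(k)})}$ decays geometrically. By the same lemma, both $y^{(k)}$ and $f(y^{(k)})$ are Cauchy sequences in $C([0,T];L^1(\Omega))$. If $y$ is the limit of the first, then $f(y)$ is the limit of the second, and we can pass to the limit in \eqref{E2.2}. For the power nonlinearity, use $|a-b|^p\le2^{p-1}|f(a)-f(b)|$.
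\end{proof}

\begin{remark}
For $p<n/(n-2)$ and smooth $\Omega$, solutions in $C([0,T];L^p(\Omega))$ are unique \cite{BC}, so the range of exponents in Theorem \ref{T6.2} is optimal. Examples of nonuniqueness were known for $p=n/(n-2)$ \cite{NS,Terraneo} and, in $\R^n$, for certain ranges of larger $p$ \cite{HW,GHLL}. Theorem \ref{T6.2} covers every $p\ge n/(n-2)$ and every bounded initial state, and it prescribes the final state. It also shows that the class of admissible states is an essential part of the formulation of {\rm(P)}.
\end{remark}

\end{document}
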